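# Coarse-to-Fine Inference under a Bounded Pairwise L2 Penalty: Polynomial for Three-Atom Clauses, ETH-Hard for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights in first-order probabilistic models are usually learned with a regularizer, but little is known about when this makes inference tractable. We study a convex penalty Ω on the ground network: for each pair of unknown Boolean atoms, add up the absolute weights of the clauses containing both, and then sum the squares. If clauses have at most three unknown atoms and Ω ≤ B, where B ≥ 1, we give a randomized coarse-to-fine algorithm that computes the partition function and marginals to relative error ε. For n atoms, its running time is n^{O(B³)} times a polynomial in the input size and 1/ε. It needs no symmetry, low rank or weak coupling, and unit clause weights are unrestricted. Three atoms is the exact limit. With four-atom clauses and Ω below an absolute constant, approximate inference requires time n^{(log n)^{1−o(1)}}, assuming the randomized exponential time hypothesis (ETH). A stronger penalty on longer clauses restores polynomial time for every fixed clause length. In the tractable cases, maximum-likelihood learning under a constant bound on the penalty is polynomial as well.

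## Introduction

Coarse-to-fine inference solves a rough version of a problem and uses the answer to narrow the next, finer version. Kiddon and Domingos (2011) brought this idea to Markov logic, together with a learning method meant to produce models on which it works well. Their general error bound contains a factor $e^{2m\Delta w}$, where $m$ is the number of ground features and $\Delta w$ is the largest weight error. It is therefore informative only when the total weight left to the finer levels is small. They trained one model with L1 regularization and another with L2, and left open how this choice affects the speed and accuracy of inference.

In this paper, we ask when a bound on a regularizer guarantees fast and accurate inference by itself. A constant L1 bound on the ground weights does, but it forces the model to be within a constant factor of an independent one. An L2 bound is far more permissive. It allows total weight proportional to the number of atoms, phase transitions, and many well-separated modes. For a natural grouped L2 penalty, we show that inference is polynomial for clauses of up to three atoms (Theorem 2) and, under ETH, is not polynomial for four (Theorem 3).

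The closest earlier result is due to Koehler, Lee, and Risteski (2022). They handle Ising models with few outlying eigenvalues, which implies polynomial time in the two-atom case of our setting. Their method isolates a low-dimensional subspace that contains all strong interactions. With three atoms per clause, no such subspace need exist.

For longer clauses, the general guarantees we know of are of two kinds. The first kind gives accurate counting or sampling, but requires weak interactions (Anari et al. 2024; Barvinok 2024; Mikulincer and Piana 2024). The second allows strong interactions, but approximates only $\log Z$. For dense models, the mean-field error bound of Jain, Koehler, and Risteski (2019) has order $n^{2/3}$. Bounds through the width of the set of gradients (Eldan 2018; Augeri 2021) have order at least $\sqrt n$ even for the Curie–Weiss model. Logarithmic error is known for Ising models of bounded rank (Eldan 2020). We prove logarithmic error for all three-atom models of bounded penalty, attain it in polynomial time, and then boost it to arbitrary relative accuracy.

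Our algorithm refines a guess for the vector of atom probabilities, halving the uncertainty at each level. It needs no type hierarchy, and unlike approximate lifting (e.g., Luttermann et al. 2026) it does not assume that the model is nearly symmetric. The gap between three and four atoms comes from coding theory. The modes of a model with $k$-atom clauses can form a code in which each bit is recoverable from $k-1$ others. Such codes have polynomially many words for two queries (Kerenidis and de Wolf 2004), but can have $n^{\Omega(\log n)}$ for three (see Kothari and Manohar 2024).

We first give background and define the penalty. We then present the algorithm, its guarantees and the matching limit, and finally turn to learning. The results are about complexity. The constants in our exponents are large, and we report no experiments.

## Background

A *Markov logic network* (MLN) is a set of weighted first-order formulas. Grounding it and substituting the evidence leaves $n\ge2$ unknown atoms, which we write as $x\in\{-1,1\}^n$. Their distribution is

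$$P(x)=e^{f(x)}/Z,\qquad f(x)=\sum_c w_c\,g_c(x).$$

Each *feature* $g_c$ takes values in $\{0,1\}$ and depends only on the atoms in its *scope* $S_c$. The model has *arity* $k$ if all scopes have at most $k$ atoms. The input is this ground model, with rational weights.

We extend $f$ multilinearly to the cube $[-1,1]^n$ and write $F=\nabla f$. The component $F_i$ does not depend on $x_i$. The conditional mean of $x_i$ given the other atoms is the $i$th coordinate of

$$p(x)=\tanh F(x).$$

Let $\mathcal E(q)$ be the entropy of the product distribution with mean $q$. The *mean-field objective* $\Phi(q)=f(q)+\mathcal E(q)$ satisfies $\Phi(q)\le\log Z$ for all $q$.

For vectors, $|\cdot|$ is the Euclidean norm, and $\xi$ denotes a standard Gaussian vector. The *width* of a compact set $K\subset\mathbb R^n$ is $\operatorname{wid}(K)=\mathbb E\max_{y\in K}\langle\xi,y\rangle$.

By *ETH* we mean the hypothesis that no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001).

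## Representation

**Definition 1** The *load* on a pair of distinct atoms is $A_{ij}=\sum_{c:\,i,j\in S_c}|w_c|$, and $A_{ii}=0$. The *pairwise L2 penalty* is $\Omega=\sum_{i,j}A_{ij}^2$.

Unit clauses do not contribute to $\Omega$. With one two-atom feature per pair, $\Omega$ is twice the usual ridge penalty. If all loads are $O(1/n)$, then $\Omega=O(1)$, however large the hidden constant. On the other hand, a network with $\Theta(n)$ interactions of constant weight has a penalty that grows with $n$, and our polynomial bounds do not apply to it.

As an example, index the atoms by $\mathbb F_2^r$. For each triple of distinct points summing to zero, give weight $\beta/n$ to the formula stating that the product of the three atoms is $1$. Then $\Omega\le\beta^2$. Each of the $n$ characters of $\mathbb F_2^r$ satisfies every formula, so the model has $n$ mutually orthogonal most probable states. No small set of type counts or linear statistics can summarize it.

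**Definition 2** Let $\Omega_{\le3}$ be the pairwise L2 penalty of the features with at most three atoms, and let $w_S=\sum_{c:\,S_c=S}|w_c|$. The *extended penalty* is

$$\Omega^+=\Omega_{\le3}+\sum_{|S|\ge4}n^{|S|-2}w_S^2 .$$

Consider a fixed quantifier-free MLN with one unary query predicate over $n$ objects. Suppose that groundings of a formula with $v$ variables have weight $O(n^{1-v})$, in the spirit of domain-size aware MLNs (Mittal et al. 2019). Then $w_S=O(n^{1-|S|})$, so $\Omega^+=O(1)$. This holds for any complete evidence on the other predicates, and however the weights vary with the types of the objects.

The levels of our algorithm are $t=0,\dots,L$, where $L=\lfloor\log_2\sqrt n\rfloor$. Level $t$ has radius $R_t=2^{-t}\sqrt n$.

**Definition 3** A *relaxation* consists of numbers $\kappa_t\ge1$ and compact convex sets $K_t(q)\subset\mathbb R^n$, for all levels $t$ and all $q$ in the cube, with the following properties.

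1. For each $p$ in the cube with $|p-q|\le R_t$, some $y\in K_t(q)$ satisfies $|F(p)-F(q)-y|\le R_t/8$.
2. $\operatorname{wid}(K_t(q))\le R_t\sqrt{\kappa_t}$.
3. Linear functions can be maximized over $K_t(q)$ in polynomial time.

Its *cost* is $\kappa=\sum_t\kappa_t$.

## Coarse-to-Fine Inference

Algorithm 1 builds a list of candidate fields. Each pass starts from the uniform guess $q=0$. At each level it proposes a correction to $F(q)$ by projecting Gaussian noise onto the relaxation. For any fixed state $x$, there is a reasonable chance that these corrections repeatedly halve the distance to $p(x)$. Enough passes therefore find all the modes of the model.

**Algorithm 1** Coarse-to-Fine Field Search

> **inputs:** a ground model, a bound $B\ge\max(1,\Omega)$, a relaxation
>
> $\mathcal H\leftarrow\emptyset$
>
> **repeat** $\lceil(n+1)\prod_t4\exp(2^{20}B\kappa_t)\rceil$ times
>
> &emsp; $q\leftarrow0$
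>
> &emsp; **for** $t=0,\dots,L$
>
> &emsp;&emsp; $u\leftarrow\sigma_t\xi$, with fresh $\xi$ and $\sigma_t=R_t/(512\sqrt{\kappa_t})$
>
> &emsp;&emsp; find $\hat y\in K_t(q)$ with $|u-\hat y|^2\le\operatorname{dist}(u,K_t(q))^2+R_t^2/128$
>
> &emsp;&emsp; $h\leftarrow F(q)+\hat y$; add $h$ to $\mathcal H$; $q\leftarrow\tanh h$
>
> **return** $\max_{h\in\mathcal H}\Phi(\tanh h)$

A set has diameter at most $\sqrt{2\pi}$ times its width, so $O(\kappa_t)$ Frank–Wolfe steps find $\hat y$. We describe the computations in real arithmetic. The analysis has slack, and polynomially many bits of precision suffice. All theorems are proved in the appendix.

**Theorem 1** *Take a model of arity $k\ge3$ with $\Omega\le B$, where $B\ge1$, and a relaxation of cost $\kappa$. Algorithm 1 runs in time $e^{O(B\kappa)}$ times a polynomial in the input size. Its output $\ell$ always satisfies $\ell\le\log Z$, and with probability at least $1/2$,*

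$$\log Z-\ell=O(B\kappa+k^2B^{5/2}).$$

For three-atom clauses, $F$ is quadratic and has a semidefinite relaxation. A single level may cost order $\log n$, which at first suggests only a quasi-polynomial algorithm. However, each level can be charged to a different group of atoms, and the total cost is only $O(B^2\log n)$.

**Theorem 2** *Consider models of arity three with $\Omega\le B$, where $B\ge1$. Then*

$$0\le\log Z-\max_q\Phi(q)=O(B^3\log n).$$

*Randomized algorithms perform the following tasks in time $n^{O(B^3)}$ times a polynomial in the input size and the stated parameter.*

*(a) Sample from $P$ within total variation distance $\varepsilon$, with parameter $\log(1/\varepsilon)$.*

*(b) Compute $Z$, or the probability of any conjunction of literals, to relative error $\varepsilon$ with probability at least $3/4$, with parameter $1/\varepsilon$.*

The order $\log n$ is optimal, since the critical Curie–Weiss model has mean-field error $\frac14\log n+O(1)$. Part (b) gives relative accuracy even for very unlikely atoms, which a pruning method would discard.

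Theorem 2 also applies to optimization. Take $M$ constraints of arity three, with each pair of variables in at most $CM/n^2$ of them, and give each constraint weight $n/(\varepsilon M)$. Then $\Omega\le C^2/\varepsilon^2$. Since $\mathbb Ef\ge\max f-n\log2$, a sample is in expectation within $\varepsilon M$ of the optimum. For fixed $C$, this is an approximation scheme that applies with as few as $\Theta(n^2)$ constraints. The dense instances of Arora, Karger, and Karpinski (1999) have $\Theta(n^3)$.

One more atom per clause changes the answer, for every algorithm.

**Theorem 3** *There is an absolute constant $B_0$ with the following property. Under ETH, for every $\eta>0$, no randomized algorithm running in time $n^{(\log n)^{1-\eta}}$ approximates $Z$ within a factor of two on all models with $\Omega\le B_0$ whose features are clauses of at most four literals.*

The hard instances have size polynomial in $n$. Polynomial time returns if long clauses are charged more.

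**Theorem 4** *Fix $k$. For models of arity $k$ with $\Omega^+\le B$, where $B\ge1$, all conclusions of Theorem 2 hold, with the constants in $O(\cdot)$ depending on $k$.*

## Coarse-to-Fine Learning

In the scheme of Kiddon and Domingos (2011), the weight of a ground clause is a sum of parameters, one for each typed clause along its chain of refinements. Ground weights are thus linear in the parameter vector $\theta$. Hence $\Omega$ and $\Omega^+$ are convex in $\theta$, and a learner can impose a bound on either one directly.

**Proposition 1** *For a typed MLN whose ground model has arity three, the conditional log-likelihood of a fully observed training world can be maximized over $\{\theta:\Omega(\theta)\le B,\ \|\theta\|_\infty\le\rho\}$, where $B\ge1$, to additive error $\varepsilon$ with probability at least $3/4$. The time is $n^{O(B^3)}$ times a polynomial in the ground size, $\rho$ and $1/\varepsilon$. The same holds for any fixed arity with $\Omega^+$ in place of $\Omega$.*

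*Proof.* The objective is concave. Its gradient is the vector of observed minus expected feature counts, which has polynomially bounded norm. The feasible set is convex and has polynomially bounded diameter, and projection onto it is an explicit convex program. Projected gradient ascent with averaging therefore needs polynomially many gradients, each to inverse-polynomial accuracy. Theorems 2 and 4 supply them at every feasible point. □

Domke (2015) obtained tractable learning by restricting the weights to a region where Gibbs sampling mixes quickly. Our feasible sets also contain models on which Gibbs sampling takes exponential time, such as the low-temperature Curie–Weiss model.

Both the exponent two and the grouping by pairs are needed.

**Proposition 2** *Approximating $Z$ within a factor of two is NP-hard in each of these cases:*

*(a) arity two and $\sum_{i,j}A_{ij}^{\,a}\le1$, for any fixed $a>2$;*

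*(b) arity three and $\sum_{c:\,|S_c|\ge2}w_c^2\le1$.*

*Proof.* Take a graph with $N$ vertices and maximum cut $\mathrm{mc}$.

(a) Make $s$ copies of each vertex. Reward each disagreement between copies of adjacent vertices with weight $4N/s$. The function $f$ is multiaffine in the fractions of true copies, so $\max f=4Ns\cdot\mathrm{mc}$. Since $0\le\log Z-\max f\le Ns\log2$, an approximation to $Z$ determines $\mathrm{mc}$. The penalty is at most $N^2s^2(4N/s)^a$, which is at most $1$ for some $s$ polynomial in $N$.

(b) Use one atom per vertex, and add atoms $z_1,\dots,z_s$, each with a positive unit clause of weight $s$. For each edge $ij$ and each $l$, give weight $4N/s$ to the feature $z_l\wedge(x_i\ne x_j)$. Then $0\le\log Z-s^2-4N\cdot\mathrm{mc}\le N\log2+1$, which determines $\mathrm{mc}$. The penalty is at most $1$ for $s=16N^4$. □

## Conclusion and Future Work

A constant bound on the pairwise L2 penalty makes approximate inference and learning polynomial for clauses of up to three atoms, without any weak-coupling assumption. Under ETH, inference with four atoms per clause is not polynomial. Open questions include the best dependence of the exponent on $B$, whether the four-atom case has a quasi-polynomial algorithm, and whether the method tolerates an additional sparse network of weak interactions.

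## Appendix: Proofs of Theorems

For distinct $i,j,l$, let $T_{ijl}=\sum_{c:\,i,j,l\in S_c}|w_c|$, and let $T_{ijl}=0$ if an index repeats. Mixed partial derivatives of a feature are at most $1$ in absolute value on the cube. Hence

$$|\partial_i\partial_jf|\le A_{ij},\qquad|\partial_i\partial_j\partial_lf|\le T_{ijl},\qquad\sum_lT_{ijl}\le(k-2)A_{ij}.$$

In particular, $\|\nabla^2f\|_{\mathrm F}\le\sqrt B$, and $F$ is $\sqrt B$-Lipschitz on the cube. Define

$$b_l=\sum_{i,j}T_{ijl}A_{ij},\qquad\text{so that}\qquad\sum_lb_l\le(k-2)B.$$

Expectations over $x$ are under $P$. We write $V(x)=F(x)-F(p(x))$.

### Proof of Theorem 1

The first lemma shows that $p(x)$ is typically close to a solution of the mean-field equations. It adapts the second-moment argument of Chatterjee and Dembo (2016); see also Eldan and Gross (2018).

**Lemma 1** $\ \mathbb Ef(x)\le\mathbb Ef(p(x))+B$, *and* $\mathbb E|V(x)|^2\le k^2B^2$.

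*Proof.* Let $D_iu$ be half the difference between the values of $u$ at $x_i=1$ and $x_i=-1$. Conditioning on the other atoms gives

$$\mathbb E[(x_i-p_i)u]=\mathbb E[(1-p_i^2)D_iu]\le\mathbb E|D_iu|.\tag{1}$$

Put $z_s=sx+(1-s)p(x)$ for $s\in[0,1]$. We have $|D_ip_j|\le A_{ij}$. So if a polynomial $u$ does not depend on coordinate $i$, then

$$|D_i[u(z_s)]|\le\sum_jA_{ij}\sup|\partial_ju|.\tag{2}$$

Now $f(x)-f(p)=\sum_i(x_i-p_i)\int_0^1F_i(z_s)\,ds$. By (1) and (2), its expectation is at most $\sum_{i,j}A_{ij}^2\le B$.

Similarly, $V_l=\sum_i(x_i-p_i)a_{li}$, where $a_{li}=\int_0^1\partial_iF_l(z_s)\,ds$. These quantities satisfy

$$|a_{li}|\le A_{li},\qquad\sum_i|D_ia_{li}|\le b_l,\qquad|D_iV_l|\le A_{li}+(A^2)_{li}.$$

If $x'$ is $x$ with atom $i$ flipped, then $D_i(aV_l)(x)=a(x')D_iV_l+V_l(x)D_ia$ for any function $a$. Applying (1) with $u=a_{li}V_l$ and summing over $i$ gives

$$\mathbb EV_l^2\le\sum_iA_{li}\big(A_{li}+(A^2)_{li}\big)+b_l\,\mathbb E|V_l|.$$

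Bound the last term by $(b_l^2+\mathbb EV_l^2)/2$ and sum over $l$. Since $\operatorname{tr}A^3\le B^{3/2}$, we get

$$\mathbb E|V|^2\le2B+2B^{3/2}+(k-2)^2B^2\le k^2B^2.\qquad\square$$

The next lemma turns a list of fields into an estimate of $Z$. Austin (2019) bounds entropy through a cover of all gradients in the $\ell_1$ norm. We need only a Euclidean cover of the typical gradients.

**Lemma 2** *Let $\mathcal H\subset\mathbb R^n$ be finite and nonempty, and let $d(x)=\operatorname{dist}(F(x),\mathcal H)$. Then*

$$\log Z\le\max_{h\in\mathcal H}\Phi(\tanh h)+17\log|\mathcal H|+4\sqrt B\,\mathbb Ed^2+3k^2B^2 .$$

*Proof.* Let $Y=F(x)+\xi$, with $\xi$ independent of $x$. Let $h^*$ and $\hat h$ be the points of $\mathcal H$ nearest to $F(x)$ and to $Y$, and put $\hat d=|F(x)-\hat h|$.

*Step 1: the noise does little harm.* Let $\zeta$ be the maximum of $0$ and the numbers $\langle\xi,h-h^*\rangle/|h-h^*|$ for $h\in\mathcal H\setminus\{h^*\}$. Expanding $|Y-\hat h|^2\le|Y-h^*|^2$ gives

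$$\hat d^2-d^2\le2\langle\xi,\hat h-h^*\rangle\le2\zeta(\hat d+d).$$

So $\hat d\le d+2\zeta$. Since $\Pr(\zeta^2>s)\le|\mathcal H|e^{-s/2}$, we have $\mathbb E\zeta^2\le2\log|\mathcal H|+2$. Therefore

$$\mathbb E\hat d^2\le2\,\mathbb Ed^2+16\log|\mathcal H|+16.\tag{3}$$

*Step 2: the noise hides individual atoms.* Let $\tilde p_i=\mathbb E[x_i\mid x_{-i},Y]$. Given $x_{-i}$, the vector $Y$ is a constant plus $x_iD_iF+\xi$. Pinsker's inequality and the formula for the relative entropy of two Gaussians give

$$\tfrac12\,\mathbb E(\tilde p_i-p_i)^2\le I(x_i;Y\mid x_{-i})\le\tfrac12\,\mathbb E|D_iF|^2 .$$

Summing over $i$ gives $\mathbb E|\tilde p-p|^2\le B$.

*Step 3: the entropy of $x$.* Let $\pi_h(x)=\prod_ie^{h_ix_i}/(2\cosh h_i)$. Then

$$H(x)\le H(\hat h)+H(x\mid\hat h)\le\log|\mathcal H|-\mathbb E\log\pi_{\hat h}(x).$$

Also $-\mathbb E\log\pi_{F(x)}(x)=\sum_iH(x_i\mid x_{-i})=\mathbb E\,\mathcal E(p(x))$. Since $(\log\cosh)''\le1$,

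$$\log\pi_{F(x)}(x)-\log\pi_{\hat h}(x)\le\langle F(x)-\hat h,\,x-p\rangle+\tfrac12\hat d^2 .$$

The coordinate $F_i(x)-\hat h_i$ is a function of $(x_{-i},Y)$, so we may replace $x_i$ by $\tilde p_i$ when taking expectations. By Step 2, the right side has expectation at most $\mathbb E\hat d^2+B/2$.

Now use $\log Z=\mathbb Ef(x)+H(x)$, Lemma 1 and (3):

$$\log Z\le\mathbb E\,\Phi(p(x))+17\log|\mathcal H|+2\,\mathbb Ed^2+16+\tfrac32B.\tag{4}$$

*Step 4: rounding to the list.* Put $q=\tanh h^*$. Then $|p-q|\le d$ and $\nabla\mathcal E(q)=-h^*$. Concavity of $\mathcal E$ and the Hessian bound for $f$ give

$$\Phi(p)-\Phi(q)\le\langle F(p)-h^*,p-q\rangle+\tfrac12\sqrt B\,d^2\le(|V|+d)\,d+\tfrac12\sqrt B\,d^2 .$$

Substitute this into (4), and use $|V|d\le(|V|^2+d^2)/2$ and Lemma 1. The stated constants follow from $B\ge1$ and $k\ge3$. □

The third lemma analyzes one level. Its first half is the usual bound for denoising by projection onto a convex relaxation (Chandrasekaran and Jordan 2013).

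**Lemma 3** *Fix $p$ and $q$ in the cube with $|p-q|\le R_t$. Level $t$ of Algorithm 1, started from $q$, produces $h$ with $|h-F(p)|\le R_t/4$ with probability at least $\frac14\exp(-2^{20}B\kappa_t)$.*

*Proof.* Write $R$, $\sigma$ and $K$ for $R_t$, $\sigma_t$ and $K_t(q)$. Let $y\in K$ be given by property 1 of Definition 3. Then $|y|\le\sqrt BR+R/8\le2\sqrt BR$. Define

$$\mathcal G=\Big\{u:\ \max_{y'\in K}\langle u-y,\,y'-y\rangle\le R^2/256\Big\}.$$

Suppose $u\in\mathcal G$. Expanding $|u-\hat y|^2\le|u-y|^2+R^2/128$ gives

$$|\hat y-y|^2\le2\langle u-y,\hat y-y\rangle+R^2/128\le R^2/64 .$$

Hence $|h-F(p)|\le R/8+R/8$.

It remains to bound the probability of $\mathcal G$. If $u$ had law $N(y,\sigma^2I)$, the maximum defining $\mathcal G$ would be nonnegative with mean $\sigma\operatorname{wid}(K)\le R^2/512$. By Markov's inequality, $\mathcal G$ would have probability at least $1/2$. The density of this law with respect to $N(0,\sigma^2I)$ has second moment $e^{|y|^2/\sigma^2}$. By Cauchy–Schwarz, $\Pr(\sigma\xi\in\mathcal G)\ge\frac14e^{-|y|^2/\sigma^2}$. Finally, $|y|^2/\sigma^2\le2^{20}B\kappa_t$. □

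To prove the theorem, fix a state $x$, and put $p=p(x)$ and $v=|V(x)|$. At the start of a pass, $|p-q|\le R_0$. Suppose that $|p-q|\le R_t$ and that the event in Lemma 3 occurs. Then

$$|\tanh h-p|\le|h-F(x)|\le R_t/4+v .$$

There are three cases.

- If $v>R_t/8$, then $|h-F(x)|\le3v$.
- If $v\le R_t/8$ and $t=L$, then $|h-F(x)|\le1$, since $R_L<2$.
- Otherwise, the new $q$ is within $3R_t/8<R_{t+1}$ of $p$, and we continue with the next level.

Thus one pass adds a point within $\max(1,3v)$ of $F(x)$ with probability at least $\prod_t\frac14\exp(-2^{20}B\kappa_t)$. All passes fail to do so with probability at most $e^{-(n+1)}$.

By a union bound over the $2^n$ states, with probability at least $1/2$ we have $d(x)\le\max(1,3|V(x)|)$ for every $x$. In that event, Lemma 1 gives $\mathbb Ed^2\le1+9k^2B^2$. Since $\kappa\ge L+1\ge\frac12\log_2n$, we also have $\log|\mathcal H|=O(B\kappa)$. Lemma 2 completes the proof. □

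### Proof of Theorem 2

*The relaxation.* Order the atoms so that $b_1\ge\dots\ge b_n$. Here $k=3$, so $\sum_jb_j\le B$. At level $t$, put

$$\rho_t=R_t^2/(256B),\qquad s_t=\lfloor\rho_t\rfloor<n,\qquad J=\{s_t+1,\dots,n\}.$$

For each atom $i$, let $W_i$ be the constant symmetric matrix $(\partial_i\partial_j\partial_lf)_{j,l\in J}$. Define

$$K_t(q)=\Big\{\nabla^2f(q)\,\delta+\tfrac12\big(\operatorname{tr}W_iX\big)_{i=1}^n\ :\ |\delta|\le R_t,\ X\succeq0,\ \operatorname{tr}X\le R_t^2\Big\}.$$

This set is compact and convex. Maximizing a linear function over it takes one matrix–vector product and one top eigenvector, so property 3 holds.

For property 1, take $p$ with $|p-q|\le R_t$. Let $p'$ agree with $p$ on $J$ and with $q$ elsewhere. Then

$$|F(p)-F(p')|\le\sqrt B\cdot2\sqrt{s_t}\le R_t/8 .$$

The vector $\delta=p'-q$ is supported on $J$ and has norm at most $R_t$. Since $F$ is quadratic, $F(p')-F(q)$ is exactly the point of $K_t(q)$ given by $\delta$ and $X=\delta_J\delta_J^{\mathsf T}$.

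For property 2, we use the following inequality (Tropp 2015, Theorem 4.1.1). For symmetric matrices $W_i$ of dimension at most $n$,

$$\mathbb E\Big\|\sum_i\xi_iW_i\Big\|\le\Big(2\log(2n)\,\Big\|\sum_iW_i^2\Big\|\Big)^{1/2},$$

where $\|\cdot\|$ is the operator norm. Briët and Gopi (2020) use such inequalities to bound the widths of polynomial images of the cube. In our case, row $j\in J$ of $\sum_iW_i^2$ has absolute sum at most

$$\sum_{i,l}T_{ijl}\sum_{j'}T_{ilj'}\le\sum_{i,l}T_{ijl}A_{il}=b_j\le b_{s_t+1}.$$

So the operator norm of this symmetric matrix is at most $b_{s_t+1}$. Also $\mathbb E|\nabla^2f(q)\xi|\le\sqrt B$. Therefore

$$\operatorname{wid}(K_t(q))\le R_t\sqrt B+\tfrac12R_t^2\sqrt{2\,b_{s_t+1}\log(2n)},$$

and we may take $\kappa_t=2B+R_t^2\,b_{s_t+1}\log(2n)$.

*The cost.* For $0\le u<n$, put $b(u)=b_{\lfloor u\rfloor+1}$. This function is nonincreasing and has integral at most $B$. Since $\rho_{t+1}=\rho_t/4$,

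$$\sum_t\rho_t\,b(\rho_t)\le\frac43\sum_t\int_{\rho_t/4}^{\rho_t}b(u)\,du\le\frac43B .$$

Hence $\sum_tR_t^2\,b_{s_t+1}=O(B^2)$ and $\kappa=O(B^2\log n)$.

Theorem 1 now gives the mean-field bound. It also gives, in the stated time, an estimate of $Z$ that is never too large and that is at least $Z/\Lambda$ with probability $1/2$ or more, where $\Lambda=n^{O(B^3)}$. Taking the maximum of independent runs makes the failure probability exponentially small in their number.

*Boosting.* We use the method of Sinclair and Jerrum (1989), and include the argument for the weighted case. Consider the binary tree of assignments to initial segments of the atoms. For a node $u$, let $Z(u)$ be the total weight of its completions.

Substitute the values in $u$ into the features, while keeping all $n$ atoms and all scopes. This leaves the penalty unchanged, and the new partition function is $2^{\operatorname{depth}(u)}Z(u)$. We can therefore compute estimates $\hat Z(u)\in[Z(u)/\Lambda,Z(u)]$. At the leaves we use exact values.

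Give the edge from $u$ to its parent weight $\hat Z(u)$, and run the lazy weighted random walk from the root. The total weighted degree of the tree is at most $2nZ$. In the stationary distribution, the leaves thus have mass at least $1/(2n)$, distributed in proportion to $P$. The root has mass at least $1/(2n\Lambda)$.

Let $S$ be a set of nodes that avoids the root. It is covered by the subtrees of those $u\in S$ whose parents are outside $S$. Each such subtree has weighted degree at most $2nZ(u)\le2n\Lambda\hat Z(u)$. One side of every cut avoids the root, so the lazy walk has conductance at least $1/(4n\Lambda)$.

By Cheeger's inequality, the walk is within $\varepsilon/(100n)$ of stationarity after $O((n\Lambda)^2\log(n\Lambda/\varepsilon))$ steps. We run it $O(n\log(2/\varepsilon))$ times and output the first endpoint that is a leaf. Estimates are computed when first needed and then stored. We use enough runs per estimate that all those used are valid except with probability $\varepsilon/4$. This proves (a).

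Part (b) follows by self-reduction (Jerrum, Valiant, and Vazirani 1986). Fix the atoms one at a time to their empirically likelier values, and estimate each conditional probability by sampling, to relative error $O(\varepsilon/n)$. The product estimates $e^{f(x)}/Z$ for the resulting state $x$. The probability of a conjunction is a ratio of two partition functions of this kind. □

### Proof of Theorem 3

The atoms are the $n=4^r$ points of $\mathbb F_4^r$, and a state is a function $\phi:\mathbb F_4^r\to\mathbb F_2$. We say that $\phi$ *fails* on $(a,b)$ if $\sum_{t\in\mathbb F_4}\phi(a+tb)\ne0$. Let $\epsilon(\phi)$ be the fraction of pairs on which it fails, and let $\mathcal C$ be the linear code of states with $\epsilon=0$.

Any two points lie on exactly one line, and each point lies on $(n-1)/3$ lines. The number of lines with nonzero sum is $\epsilon(\phi)n^2/12$. A nonzero codeword has more than $n/3$ ones, because every line through a point of its support contains another such point.

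We need two standard facts about $\mathcal C$. The arguments follow Kaufman and Sudan (2008) and Guo, Kopparty, and Sudan (2013).

**Lemma 4** *If $\epsilon=\epsilon(\phi)<1/27$, then $\phi$ differs from some codeword in at most $2\epsilon n$ points.*

*Proof.* Put $v_a(b)=\sum_{t\ne0}\phi(a+tb)$, and let $\psi(a)$ be its majority value over $b$. For independent uniform $b$ and $b'$, each of $v_a(b)$ and $v_a(b')$ equals $\sum_{s,t\ne0}\phi(a+tb+sb')$ except with probability $3\epsilon$. They therefore disagree with probability at most $6\epsilon$. It follows that $\Pr_b(v_a(b)\ne\psi(a))\le6\epsilon$ for every $a$.

Fix $a$ and $b$, and choose $u$ and $u'$ uniformly. Except with probability $24\epsilon$, we have $\psi(a+tb)=v_{a+tb}(u+tu')$ for all four $t$. Except with probability $3\epsilon$, $\phi$ does not fail on $(a+su,\,b+su')$ for any $s\ne0$. Some choice of $u,u'$ meets both conditions. Summing over $t$ and $s$ then gives $\sum_t\psi(a+tb)=0$, so $\psi\in\mathcal C$.

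If $\phi(a)\ne\psi(a)$, then $\phi$ fails on $(a,b)$ for at least half of all $b$. This gives the distance bound. □

**Lemma 5** *The restrictions of codewords to $\mathbb F_2^r$ are exactly the polynomials of degree at most two over $\mathbb F_2$.*

*Proof.* The sum $\sum_{t\in\mathbb F_4}t^j$ is $1$ if $j$ is a positive multiple of three, and $0$ otherwise. Let $Q$ have degree at most two and coefficients in $\mathbb F_2$. Take $\omega\in\mathbb F_4\setminus\mathbb F_2$ and $\operatorname{Tr}(z)=z+z^2$. Then $\operatorname{Tr}(\omega Q)$ is a codeword that restricts to $Q$.

Conversely, write a codeword as $\sum_\alpha\psi_\alpha z^\alpha$, with $\psi_\alpha\in\mathbb F_4$ and $\alpha\in\{0,1,2,3\}^r$. Suppose the entries of $\alpha'\le\alpha$ sum to a positive multiple of three. Then the coefficient of $a^{\alpha-\alpha'}b^{\alpha'}$ in the line sum is $\psi_\alpha\prod_i\binom{\alpha_i}{\alpha'_i}$, and it must vanish.

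By Lucas's theorem, the product is odd whenever $\alpha'$ is formed from a subset of the nonzero binary digits of $\alpha$. These digits have place values $1$ or $2$, and any three of them contain a nonempty subset with sum divisible by three. So every monomial of a codeword has at most two such digits, and hence at most two variables. On $\mathbb F_2^r$, the codeword is therefore a multilinear polynomial of degree at most two. Its values lie in $\mathbb F_2$, so its coefficients do too. □

*The source problem.* By the quasilinear PCP theorem (Dinur 2007) and degree reduction (Papadimitriou and Yannakakis 1991), a 3-SAT instance with $N$ clauses reduces in polynomial time to one with $N(\log N)^{O(1)}$ clauses and a bounded number of occurrences per variable. Satisfiable instances stay satisfiable. In the other case, every assignment violates a constant fraction of the clauses. We may assume that each clause has three distinct variables.

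Replace each clause by the seven equations over $\mathbb F_2$ stating that a nonempty subset of its literals has sum $1$. Four of them hold if the clause is true, and none otherwise. Then replace each equation $y+y'=c$ in two variables by $y+y'+z=c$ and $z=0$, with $z$ fresh. This does not change the least number of violations.

We obtain $M=N(\log N)^{O(1)}$ equations, each in one or three variables, with each variable in at most $D=O(1)$ of them. Let $\mathrm{opt}$ be the least number of violated equations. For a known $\tau$ and a constant $\gamma>0$, we have $\mathrm{opt}\le\tau$ in the satisfiable case and $\mathrm{opt}\ge\tau+\gamma M$ otherwise.

*Packing the variables into $O(\sqrt M)$ dimensions.* Form a graph with two vertices per variable. Join two vertices if their variables are equal or share an equation. The maximum degree is $\Delta\le4D+1$. We color it properly so that each pair of colors appears on at most one edge, which is a harmonious coloring (Lee and Mitchem 1987).

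To do so, let $s=\lceil\sqrt{6M}\rceil$ and color greedily. At each vertex, avoid:

- the colors already used $s$ times;
- the colors of vertices within distance two;
- the colors already joined by an edge to the color of a neighbor.

At most $s+\Delta^2+\Delta^2s$ colors are excluded, so $r=\Theta(\sqrt M)$ colors suffice.

Let $P_y$ be the pair of colors of variable $y$. For a set $S$ of colors, let $u_S\in\mathbb F_2^r$ be its indicator vector. We turn the equations into a multiset of *demands* on $\phi$.

- An equation $y=c$ demands $\phi(u_{P_y})=c$.
- An equation $y+y'+y''=c$ has six colors, $S=P_y\cup P_{y'}\cup P_{y''}$. It demands $\phi(u_S)=c$, and also $\phi(u_P)=0$ for each of the other twelve pairs $P\subset S$.

The demands concern a set $U$ of at most $13M$ points. Since a pair of colors determines its edge, each point has at most $D$ demands. Let $\operatorname{viol}(\phi)$ be the number of violated demands. We claim that

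$$\min_{\psi\in\mathcal C}\operatorname{viol}(\psi)=\mathrm{opt}.\tag{5}$$

For $|S|=6$, every polynomial $Q$ of degree at most two satisfies

$$Q(u_S)=\sum_{P\subset S,\,|P|=2}Q(u_P).$$

Indeed, monomials in $S$ of degree $0$, $1$ and $2$ are counted $15$, $5$ and $1$ times on the right.

Given a codeword $\psi$, assign each variable $y$ the value $\psi(u_{P_y})$. By Lemma 5 and this identity, an equation holds whenever all its demands do. Conversely, given an assignment, extend $Q(z)=\sum_yy\prod_{i\in P_y}z_i$ to a codeword. None of the twelve other pairs of an equation equals any $P_y$, so this codeword violates exactly one demand per violated equation. This proves (5).

*The model.* Let $\lambda=\lceil50/\gamma\rceil$ and $\beta=\max(200,\lambda D)$. Express the condition that a line has sum zero by eight four-literal clauses, each of weight $12\beta/n$. Express each demand by a unit clause of weight $\lambda$. Every load equals $96\beta/n$, so $\Omega\le B_0:=(96\beta)^2$. After subtracting a known constant,

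$$f(\phi)=-\beta n\,\epsilon(\phi)-\lambda\operatorname{viol}(\phi).$$

Let $Z_0\ge1$ and $P_0$ belong to the model without the unit clauses. Then $Z/Z_0=\mathbb E_0\,e^{-\lambda\operatorname{viol}}$.

Call $\phi$ *near* if it is within distance $n/50$ of $\mathcal C$. By Lemma 4, all other states have $\epsilon>1/100$. Their total probability under $P_0$ is at most $2^ne^{-\beta n/100}\le e^{-n}$.

A near state can be written uniquely as $\psi+1_E$, with $\psi\in\mathcal C$ and $|E|\le n/50$. Moreover, $\epsilon(\psi+1_E)=\epsilon(1_E)$. So under $P_0$ conditioned on nearness, $\psi$ is uniform and independent of $E$.

Deleting a point from $E$ lowers the number of lines with nonzero sum by at least $(n-1)/3-2n/50\ge n/4$. It therefore multiplies the probability by at least $e^{3\beta}$. Conditioned on nearness, for every $E'\subset U$,

$$\Pr(E\cap U=E')\le e^{-3\beta|E'|}\Pr(E\cap U=\emptyset).\tag{6}$$

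In particular, $E\cap U=\emptyset$ with probability at least $2^{-|U|}$. By linearity, $\psi$ agrees on $U$ with an optimal codeword with probability at least $2^{-|U|}$. Hence

$$Z/Z_0\ge2^{-2|U|-1}e^{-\lambda\,\mathrm{opt}}.$$

For the other direction, $\operatorname{viol}(\psi+1_E)\ge\mathrm{opt}-D|E\cap U|$. By (6) and $\lambda D\le3\beta$,

$$Z/Z_0\le2^{|U|}e^{-\lambda\,\mathrm{opt}}+e^{-n}\le2^{|U|+1}e^{-\lambda\,\mathrm{opt}},$$

where the last step holds once $M$ is large enough that $n\ge\lambda M$.

Together these bounds give $|\log(Z/Z_0)+\lambda\,\mathrm{opt}|\le19M$. The two cases differ in $\lambda\,\mathrm{opt}$ by at least $50M$, so factor-two approximations to $Z$ and $Z_0$ decide satisfiability. Finally, $\log n=\sqrt N(\log N)^{O(1)}$. Time $n^{(\log n)^{1-\eta}}$ is thus $2^{o(N)}$, which contradicts ETH. □

### Proof of Theorem 4

Write $f=f^{\mathrm{lo}}+f^{\mathrm{hi}}$, where $f^{\mathrm{hi}}$ contains the features whose scopes have at least four atoms. For a set $T$ of atoms, put $\bar w_T=\sum_{S\supseteq T,\,|S|\ge4}w_S$. This bounds the absolute value of the coefficient $\hat f_T$ of $x^T=\prod_{i\in T}x_i$ in $f^{\mathrm{hi}}$.

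We have $\sum_{S\supseteq T}n^{-|S\setminus T|}\le(1+1/n)^n\le e$. Cauchy–Schwarz then gives

$$\sum_{|T|\ge2}n^{|T|-2}\bar w_T^2\le e\,2^k\sum_{|S|\ge4}n^{|S|-2}w_S^2\le e\,2^kB.\tag{7}$$

The terms with $|T|=2$ show that the whole model has $\Omega=O_k(B)$.

Define a matrix $G$ whose rows are atoms and whose columns are the nonempty sets $U$ of fewer than $k$ atoms. Put $G_{iU}=n^{(|U|-1)/2}\hat f_{U\cup\{i\}}$ for $i\notin U$, and $G_{iU}=0$ otherwise. By (7), $\|G\|_{\mathrm F}^2=O_k(B)$. For $p$ and $q$ in the cube,

$$\nabla f^{\mathrm{hi}}(p)-\nabla f^{\mathrm{hi}}(q)=Gz,\qquad z_U=n^{-(|U|-1)/2}(p^U-q^U).$$

Since $(p^U-q^U)^2\le|U|\sum_{j\in U}(p_j-q_j)^2$,

$$|z|^2\le|p-q|^2\sum_{s\ge1}\frac{s}{(s-1)!}\le6\,|p-q|^2 .$$

At level $t$, take the set built for $f^{\mathrm{lo}}$ in the proof of Theorem 2, and form its Minkowski sum with the ellipsoid $\{Gz:|z|\le\sqrt6R_t\}$. The ellipsoid has width $O_k(\sqrt B\,R_t)$. The sum is therefore a relaxation for $f$, with cost $O_k(B^2\log n)$.

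Theorem 1 and the boosting argument now apply as before. Substituting values while keeping the scopes leaves $\Omega^+$ unchanged. □
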